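# What the Median Angular Likelihood Estimates, and an Equivariant Version with Maximal Breakdown Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tyler, Yi and Nordhausen proposed replacing the average in the angular central Gaussian log-likelihood by a median, both to tune regularized scatter matrices and to define a high breakdown point shape statistic. We ask what this criterion estimates. Its minimizer is the minimum volume ellipsoid of the spatial signs, and it is not affine equivariant. It is Fisher consistent in the plane, but at no elliptical distribution of odd dimension. In even dimension $q\ge4$ it is Fisher consistent only when the shape has two sufficiently separated eigenvalues of equal multiplicity. We find its exact limit at spherical and at strongly spiked distributions, and in doing so determine the smallest centered ellipsoid covering a given fraction of a sphere. The criterion can be repaired by choosing the coordinates in which the ellipsoid is largest. The resulting statistic is distribution-free, affine equivariant and $\sqrt n$-consistent. Its breakdown point is $(n-q)/(2n-q)$, the largest possible for an equivariant statistic based on directions, and its bias is bounded independently of the dimension.

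## 1 Introduction

The sample covariance matrix is unreliable under long tails or outliers, and among its robust alternatives the M-estimator of Tyler [21] has a special place. It is affine equivariant and uses only the directions of the observations, so it is distribution-free over the elliptical family. Its breakdown point, though, is at most $1/q$ in dimension $q$ [10]. High breakdown point estimators such as the minimum volume ellipsoid (MVE) [18] use the lengths of the observations. The spatial sign covariance matrix uses only directions, but is not affine equivariant. The deepest shape matrix of [17] has both properties, and its breakdown point is left open in that paper.

Tyler's estimator minimizes the average negative log-likelihood of the angular central Gaussian distribution [22]. Tyler, Yi and Nordhausen [23] replace this average by a median and use the result to tune regularized M-estimators. They also show that its minimizer $\widehat\Sigma_R$ over all shapes has breakdown point at least $(n-2q+2)/(2n-2q+2)$, and describe $\widehat\Sigma_R$ as affine equivariant. Whether the criterion points to the true shape on clean data does not seem to have been asked.

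In this paper we show that for $q\ge3$ it almost never does, and we identify the exceptions. At spherical data $\widehat\Sigma_R$ flattens one arbitrary axis, giving a condition number of $3/2$ for $q=3$ and about $2.198$ for large $q$. A single dominant eigenvalue is underestimated by exactly the same factor. We also show that $\widehat\Sigma_R$ is not affine equivariant in any dimension.

These defects arise because the criterion measures directions in a fixed Euclidean metric. Optimizing over that metric as well gives a statistic with the properties intended in [23], and with the best possible breakdown point. A refinement agrees with Tyler's estimator on clean data with probability tending to one. Its maximum bias is within an absolute constant factor of the minimax bias, in every dimension and at every contamination level below one half.

Several of our tools come from earlier work. Median likelihood estimators were introduced in [12], where the normal model is shown to give the MVE. Székely and Bakirov [19] used unimodality to reduce extremal problems for Gaussian quadratic forms to a few distinct coefficients. Estimation by a minimax over robust pairwise comparisons appears in [1, 14]. The refinement combines minimum distance estimation [9, 25] with the idea of keeping an efficient estimator close to a resistant one [15]. Dimension-free contamination bounds for elliptical scatter are known in operator norm [3]. Novikov [16] obtains a Frobenius error of order $\epsilon\log(1/\epsilon)$ in polynomial time, for small $\epsilon$ and under conditions on the dimension and effective rank. Our bounds need none of these conditions, but we offer no fast algorithm.

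Section 2 fixes notation and interprets the median criterion geometrically. Its functional version is studied in Section 3. The new statistic and its breakdown point are given in Section 4, and its bias and efficiency in Section 5. Section 6 lists some remaining questions. The proofs are collected in an appendix.

## 2 Preliminary concepts

### 2.1 Shape statistics and breakdown

Throughout, $q\ge2$, the center is known and equal to zero, and observations equal to zero are discarded. A *shape matrix* is a positive definite matrix up to a scalar multiple, represented with determinant one. Bias is measured by the Riemannian distance
$$B(\Sigma_1,\Sigma_2)=\|\log(\Sigma_1^{-1/2}\Sigma_2\Sigma_1^{-1/2})\|_F .$$

A shape statistic $T$ is a function of the unordered sample $X=\{x_1,\dots,x_n\}$. It is *affine equivariant* if $T(AX)\propto AT(X)A^{\mathrm T}$ for all nonsingular $A$. It is *directional* if it is unchanged when each $x_i$ is multiplied by its own nonzero constant.

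Let $Z=X\cup Y$, where $Y$ consists of $m$ arbitrary points. The contamination breakdown point $\epsilon^*(X;T)$ is the least $m/(n+m)$ for which $T(Z)$ can fail to exist or $B(T(X),T(Z))$ is unbounded. We say that $X$ is in *general position* if every $q$ of its points are linearly independent.

### 2.2 Elliptical distributions

Let $x$ be elliptical with center zero, shape $\Sigma_o$ and no mass at zero. Its spatial sign $S(x)=x/\|x\|$ has the angular central Gaussian distribution $P_{\Sigma_o}$. The density of $P_\Sigma$ relative to the uniform distribution on the sphere is
$$f_\Sigma(x)=(\det\Sigma)^{-1/2}\left(\frac{x^{\mathrm T}\Sigma^{-1}x}{x^{\mathrm T}x}\right)^{-q/2}.$$
Hence, for a directional affine equivariant $T$, the distribution of $\Sigma_o^{-1/2}T(X)\Sigma_o^{-1/2}$ under random sampling depends only on $n$ and $q$.

### 2.3 The median criterion

The statistic $\widehat\Sigma_R$ minimizes the median of the values $-2\log f_\Sigma(x_i)$. We take the median to be the $\lceil n/2\rceil$th smallest value.

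All ellipsoids below are centered at zero, and the unit ball is given volume one. The ellipsoid of shape $\Sigma$ through $S(x)$ then has volume $1/f_\Sigma(x)$. So $\widehat\Sigma_R$ *is the shape of the smallest ellipsoid containing half of the spatial signs.*

**Remark 2.1.** This shows that the equivariance asserted in Remark 6.2 of [23] does not hold. By Hadamard's inequality, the smallest ellipsoid containing linearly independent vectors $u_1,\dots,u_q$ has shape $\sum u_iu_i^{\mathrm T}$ and volume $|\det(u_1,\dots,u_q)|$. Take a generic sample of size $2q-1$, and let $u_1,\dots,u_q$ be the signs with the least absolute determinant. For $A$ near $I_q$ the same points are selected, so
$$\widehat\Sigma_R(AX)\propto A\Big(\sum_{i=1}^q\frac{u_iu_i^{\mathrm T}}{\|Au_i\|^2}\Big)A^{\mathrm T}.$$
This is proportional to $A\widehat\Sigma_R(X)A^{\mathrm T}$ only if all the $\|Au_i\|$ are equal.

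## 3 The functional version of the median criterion

Let $\mathcal R(\Sigma_o)$ be the set of shapes minimizing the median of $-2\log f_\Sigma$ under $P_{\Sigma_o}$. Fisher consistency requires $\Sigma_o\in\mathcal R(\Sigma_o)$. We begin with the spherical case, and allow any coverage since this is needed in Section 5.

**Theorem 3.1.** *Let $0<\alpha<1$, and let $\phi$ be the $\alpha$-quantile of the $F_{1,q-1}$ distribution. Consider the ellipsoids covering at least a fraction $\alpha$ of the surface of the unit sphere.*

*i) If $\phi\ge1$, the unit ball is the only one of minimal volume.*

*ii) If $\phi<1$, those of minimal volume are the oblate spheroids of shape $I_q-(1-\phi)ee^{\mathrm T}$, $\|e\|=1$, that cover an equatorial band of measure $\alpha$.*

The smallest ellipsoid around a given band is classical [20]. The content of the theorem is that the band beats every other set of the same measure.

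Let $\mu_k$ denote the median of $F_{k,q-k}$. The proof of Theorem 3.1 shows that $\mu_k-1$ has the sign of $k-q/2$. Hence for $q\ge3$,
$$\mathcal R(I_q)=\{I_q-(1-\mu_1)ee^{\mathrm T}:\|e\|=1\}.$$
The condition number $1/\mu_1$ is $1.5$ for $q=3$, about $1.82$ for $q=5$, and tends to $1/\mathrm{median}(\chi^2_1)\approx2.198$ as $q\to\infty$.

Next consider the spiked shapes $\Sigma(\ell)=\mathrm{diag}(\ell I_k,I_{q-k})$, where $1\le k<q$.

**Theorem 3.2.** *Let $\Sigma_o=\Sigma(\lambda)$ with $\lambda>1$.*

*i) Over the family $\{\Sigma(\ell):\ell>0\}$, the median criterion is uniquely minimized at $\ell=\lambda\mu_k$.*

*ii) There is a finite threshold $\lambda_{k,q}\ge1$ such that $\mathcal R(\Sigma_o)=\{\Sigma(\lambda\mu_k)\}$ for $\lambda>\lambda_{k,q}$. For $1<\lambda<\lambda_{k,q}$, every member of $\mathcal R(\Sigma_o)$ has unequal eigenvalues on the span of the last $q-k$ coordinates.*

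*iii) The threshold equals one if and only if $k=q-1$.*

The following theorem answers our question for arbitrary shapes.

**Theorem 3.3.** *The set $\mathcal R(\Sigma_o)$ is nonempty, and its members commute with $\Sigma_o$. Under random sampling, the distance from $\widehat\Sigma_R$ to $\mathcal R(\Sigma_o)$ tends to zero almost surely. Furthermore,*

*i) for $q=2$, $\mathcal R(\Sigma_o)=\{\Sigma_o\}$;*

*ii) for odd $q$, $\Sigma_o\notin\mathcal R(\Sigma_o)$;*

*iii) for even $q\ge4$, $\Sigma_o\in\mathcal R(\Sigma_o)$ if and only if $\Sigma_o$ has exactly two eigenvalues, each of multiplicity $q/2$, whose ratio is at least $\lambda_{q/2,q}>1$.*

**Remark 3.1.** Theorem 3.2 also bears on tuning. The regularized Tyler functional of [23] solves
$$\Sigma=\beta E\{xx^{\mathrm T}/x^{\mathrm T}\Sigma^{-1}x\}+I_q,\qquad 0<\beta<q.$$
At $\Sigma_o=\Sigma(\lambda)$, uniqueness and symmetry keep its shape in the family $\Sigma(\ell)$. Substitution shows that each $1<\ell<\lambda$ is reached at $\beta=(\ell-1)/(\ell s_1-s_2)$, where $s_1>1/q>s_2$ are the eigenvalues of the spatial sign covariance matrix of $\Sigma(\ell)^{-1/2}x$.

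So if $k<q/2$ and $\lambda\mu_k>1$, the median criterion selects $\lambda\mu_k<\lambda$ even with unlimited clean data. For the example in [23], with $q=5$, $k=1$ and $\lambda=10$, it selects about $5.49$. The authors observed that their median criteria shrink more than the mean criterion at $n=35$. Part of this effect therefore persists in the population.

## 4 A maximin volume statistic and its breakdown point

For a sample $Z=\{z_1,\dots,z_N\}$, put $h=\lfloor(N+q)/2\rfloor$. Let $v(\Sigma)$ be the infimum of the volumes of the ellipsoids containing at least $h$ of the standardized signs $S(\Sigma^{-1/2}z_i)$. As in Section 2.3,
$$v(\Sigma)=\inf_{\Gamma>0}\left\{\frac{f_\Sigma(z_i)}{f_\Gamma(z_i)}\right\}_{(h)}\le1, \tag{1}$$
where the subscript denotes the $h$th smallest value. Apart from the choice of $h$, $\widehat\Sigma_R$ is the $\Gamma$ attaining this infimum at $\Sigma=I_q$. We instead look for the coordinates in which half of the signs are hardest to enclose, and define
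$$\widehat\Sigma_M=\arg\max_\Sigma v(\Sigma).$$
The function $v$ is continuous, since (1) gives
$$v(\Sigma)\ge v(\Sigma')\min_x f_\Sigma(x)/f_{\Sigma'}(x). \tag{2}$$

If there are several maximizers we take their *circumcenter*, the center of the smallest Riemannian ball containing them. The space of shapes is complete, simply connected and nonpositively curved. So the circumcenter of a bounded set is unique and lies in every closed ball containing the set [2, Chapter II.2].

The ratios in (1) depend only on directions, and the Euclidean norm cancels from them. Hence $\widehat\Sigma_M$ is directional and affine equivariant.

**Theorem 4.1.** *Let $X$ be in general position with $n>q$. For every directional affine equivariant shape statistic $T$,*
$$\epsilon^*(X;T)\le\epsilon^*(X;\widehat\Sigma_M)=\frac{n-q}{2n-q}.$$

The upper bound follows the group argument of [4, 6]. When lengths may be used, the corresponding bound is $(n-q+1)/(2n-q+1)$. Restricting to directions thus lowers the bound by one observation.

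## 5 Bias and efficiency considerations

Now let $X$ be a random sample from an elliptical distribution with shape $\Sigma_o$. Let $Z=X\cup Y$, where the $m$ points of $Y$ may depend on $X$. A *cone* will mean a set $\{x:x^{\mathrm T}Ax\le0\}$ with $A$ symmetric. Writing $P_X$ for the empirical distribution, define
$$\xi=\sup_{\text{cones }K}|P_X(K)-P_{\Sigma_o}(K)|,\qquad \omega=\frac{m+q}{2n}+\xi .$$
Cones are halfspaces in $xx^{\mathrm T}$, so their Vapnik–Chervonenkis dimension is at most $q(q+1)/2$. Hence $\xi\le C\{(q^2+t)/n\}^{1/2}$ with probability at least $1-e^{-t}$ [7]. Here and below, $C$ and $c$ denote positive absolute constants.

**Theorem 5.1.** *Almost surely, if $\omega<1/2$ then for all $Y$,*
$$B(\widehat\Sigma_M,\Sigma_o)\le13\log\frac{2}{1-2\omega}.$$
*If $\omega\le1/4$, then also $B(\widehat\Sigma_M,\Sigma_o)\le C_q\,\omega$, where $C_q$ depends only on $q$. In particular, $\widehat\Sigma_M$ is $\sqrt n$-consistent when $m=0$.*

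The last statement contrasts with the $n^{1/3}$ rate of the ordinary MVE [5]. The reason is that $\widehat\Sigma_M$ uses only the volume of the minimal ellipsoid, which is more stable than its axes.

To gain efficiency, and to remove the dependence of $C_q$ on $q$, we choose among the near maximizers of $v$. Let $\Delta(\Sigma)=\sup_K|P_Z(K)-P_\Sigma(K)|$, the supremum again being over cones, and put
$$\mathcal C=\{\Sigma:v(\Sigma)\ge\tfrac14\max v\},\qquad 
\mathcal C'=\Big\{\Sigma\in\mathcal C:\Delta(\Sigma)\le\min_{\mathcal C}\Delta+\sqrt{(\log N)/N}\Big\}.$$
Define $\widehat\Sigma_*$ to be Tyler's estimator $\widehat\Sigma_T$ if this exists and lies in $\mathcal C'$, and the circumcenter of $\mathcal C'$ otherwise. This statistic is again directional and affine equivariant.

**Theorem 5.2.** *The statistic $\widehat\Sigma_*$ has the following properties.*

*i) Its breakdown point is $(n-q)/(2n-q)$ at every sample in general position with $n>q$.*

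*ii) Almost surely, if $\omega<1/2$ then for all $Y$,*
$$B(\widehat\Sigma_*,\Sigma_o)\le C\left\{\log\frac1{1-2\omega}+\sqrt{\frac{\log n}{n}}\right\}.$$

*iii) For $m=0$ and fixed $q$, $\Pr(\widehat\Sigma_*=\widehat\Sigma_T)\to1$ as $n\to\infty$.*

By (iii), $\widehat\Sigma_*$ has the limiting distribution of the maximum likelihood estimator based on the directions.

**Remark 5.1.** If $m/(n+m)\to\epsilon<1/2$, the bound in (ii) tends to $C\log\{(1-\epsilon)/(1-2\epsilon)\}$. No shape functional, directional or not, improves on this by more than a constant factor.

To see this, let $\varphi_\pm$ be the centered normal densities with covariance matrices $\mathrm{diag}(L^{\pm1},L^{\mp1},1,\dots,1)$, where $L>1$. Since $\varphi_+>\varphi_-$ exactly when $|x_1|>|x_2|$, we have $\int\max(\varphi_+,\varphi_-)=(4/\pi)\arctan L$. For $L=\tan[\pi/\{4(1-\epsilon)\}]$, the density $(1-\epsilon)\max(\varphi_+,\varphi_-)$ is therefore an $\epsilon$-contamination of both. The two shapes are at distance $2\sqrt2\log L$, so every functional has maximum bias at least
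$$\sqrt2\log L\ge\sqrt2\log\frac{1-\epsilon}{1-2\epsilon}.$$
The last step is the inequality $\tan\{\pi(1+s)/4\}\ge1/(1-s)$ at $s=\epsilon/(1-\epsilon)$, which follows by comparing logarithmic derivatives.

## 6 Concluding remarks and open problems

The median angular likelihood recovers principal axes, but outside the cases of Theorem 3.3 it distorts the eigenvalues. When it is used for tuning, this distortion can act as a hidden extra penalty. The goal of [23], a distribution-free and affine equivariant shape matrix with a high breakdown point, is nevertheless attainable by one further optimization of the same criterion.

Some questions remain. We have not computed the thresholds $\lambda_{k,q}$ for $k<q-1$, nor the minimizers below them. We have not derived the limiting distribution of $\widehat\Sigma_M$, or studied the effect of estimating the center. Finally, evaluating $v$ requires an MVE, so $\widehat\Sigma_M$ and $\widehat\Sigma_*$ do not share the computational ease of the regularized M-estimators.

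## Appendix: Proofs

Theorems 3.1–3.3 concern the following problem. For $x\sim N_q(0,\Sigma_o)$,
$$\text{maximize }\det G\text{ over }G>0,\quad\text{subject to }\Pr\{x^{\mathrm T}(G-I_q)x\le0\}\ge\alpha. \tag{3}$$
The ellipsoid is $\{y:y^{\mathrm T}Gy\le1\}$, and the scale of $\Sigma_o$ is immaterial. For $\alpha=1/2$, the shapes $G^{-1}$ of the solutions form $\mathcal R(\Sigma_o)$.

Let $z\sim N_q(0,I_q)$. For $a\in\mathbb R^q$ put $Q=\sum a_kz_k^2$ and $p(a)=\Pr(Q\le0)$. Call $a$ *regular* if it has entries of both signs and at least three nonzero entries.

Let $W_1,W_2,W_3$ be independent $\chi^2_2$ variables, independent of $z$. For regular $a$, let $g_i$, $g_{ij}$ and $g_{ijk}$ be the densities of
$$Q+a_iW_1,\qquad Q+a_iW_1+a_jW_2,\qquad Q+a_iW_1+a_jW_2+a_kW_3.$$
They are positive everywhere. The characteristic function of $Q$ is $\varphi(s)=\prod(1-2\mathrm isa_k)^{-1/2}=O(|s|^{-3/2})$, locally uniformly in $a$. So these densities are continuous, and each added term with nonzero coefficient gives one more bounded continuous derivative. Comparing characteristic functions gives
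$$g_i=g_{ij}+2a_jg_{ij}',\qquad g_{ij}=g_{ijk}+2a_kg_{ijk}'. \tag{4}$$
Differentiating the inversion formula $p(a)=\frac12-\frac1\pi\int_0^\infty s^{-1}\,\mathrm{Im}\,\varphi(s)\,ds$ shows that $p$ is continuously differentiable near regular $a$, with $\partial p/\partial a_k=-g_k(0)$.

**Lemma A.1.** *Problem (3) has a solution, and every solution $G$ commutes with $\Sigma_o$. Let $b_k$ and $\lambda_k$ be their respective eigenvalues in a common eigenbasis, and put $w_k=\lambda_kb_k$ and $a_k=w_k-\lambda_k$. Then:*

*a) $\lambda_i>\lambda_j$ implies $a_i\le a_j$.*

*b) If $G\ne I_q$, then $a$ has entries of both signs. If also $q\ge3$, then $a$ is regular and $w_kg_k(0)$ does not depend on $k$.*

*Proof.* The probability in (3) is upper semicontinuous in $G$ and tends to zero as $\|G\|\to\infty$. So the feasible matrices with $\det G\ge1$ form a compact set containing $I_q$, and a solution exists.

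Put $A=\Sigma_o^{1/2}(G-I_q)\Sigma_o^{1/2}$. The constraint involves only the eigenvalues of $A$, and $\det G\propto\det(\Sigma_o+A)$. As in [11], replace $A$ by $e^{tH}Ae^{-tH}$ with $H$ skew-symmetric and differentiate at $t=0$. This shows that $A$ commutes with $(\Sigma_o+A)^{-1}$, and hence with $\Sigma_o$. So $G$ does too, and (3) becomes
$$\text{maximize }\sum\log(\lambda_k+a_k)\quad\text{subject to }p(a)\ge\alpha .$$
If $\lambda_i>\lambda_j$ and $a_i>a_j$, exchanging $a_i$ and $a_j$ keeps $w_i,w_j$ positive and increases their product. This proves (a).

A nonzero $a\ge0$ is infeasible, and a nonzero $a\le0$ is worse than $a=0$. So $a$ has both signs if $G\ne I_q$.

Suppose $q\ge3$ and only two entries are nonzero, say $a_1>0>a_2$. Put $a(t)=(a_1+Lt,a_2,-t,0,\dots,0)$ with $L>w_1/w_3$, so that the objective increases for small $t>0$. If $\psi_t$ is the density of $(a_1+Lt)z_1^2+a_2z_2^2$, then
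$$p(a(t))=\frac2\pi\arctan\sqrt{\frac{|a_2|}{a_1+Lt}}+E\int_0^{tz_3^2}\psi_t(x)\,dx .$$
The first term is $p(a)-O(t)$. The convolution integral for $\psi_0(0)$ diverges, so $\psi_t(x)\to\infty$ as $(t,x)\to0$ by Fatou's lemma. Hence the second term divided by $t$ tends to infinity. Thus $a(t)$ is feasible for small $t$, a contradiction.

So $a$ is regular, and the last assertion of (b) is the Lagrange condition. $\square$

**Lemma A.2.** *Let $a$ be regular, with $a_i<a_j<a_k$ and $a_k>0$. If $g_i(0)=g_j(0)$, then $g_k(0)<g_i(0)$.*

*Proof.* By (4), $g_i-g_j=2(a_j-a_i)g_{ij}'$, so $g_{ij}'(0)=0$.

We first show that zero is a mode of $g_{ij}$. For small $|s|$, the function $e^{-sx}g_{ij}(x)$ is proportional to the density of a linear combination of independent chi-square variables. Such a distribution is self-decomposable, and every self-decomposable distribution on the line is unimodal [24]. If $g_{ij}'(x)>0$ at some $x>0$, then for small $s>0$ this function would be strictly decreasing at $0$ and strictly increasing at $x$, which is impossible. So $g_{ij}'\le0$ on $(0,\infty)$. In the same way $g_{ij}'\ge0$ on $(-\infty,0)$, and it does not vanish identically there. Hence
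$$g_{ijk}'(0)=E\,g_{ij}'(-a_kW_3)>0 .$$

Differentiating (4) gives $g_{ijk}''(0)=-g_{ijk}'(0)/(2a_k)$. Using (4) again,
$$g_i(0)-g_k(0)=2(a_k-a_i)g_{ik}'(0)=2(a_k-a_i)\Big(1-\frac{a_j}{a_k}\Big)g_{ijk}'(0)>0.\qquad\square$$

**Lemma A.3.** *Let $G$ solve (3). If $\Sigma_o\propto I_q$, then $G$ has at most two distinct eigenvalues. Otherwise $G$ is a multiple of the identity on the leading eigenspace of $\Sigma_o$.*

*Proof.* We may assume $q\ge3$, $G\ne I_q$ and $\max\lambda_k=1$. Then $1+a_k\ge w_k>0$, and $\tilde a_k=a_k/(1+a_k)$ has the same signs and ordering as $a$. The corresponding densities satisfy
$$\tilde g_k(x)=(1+a_k)\prod_l(1+a_l)^{1/2}\;e^{-x/2}g_k(x).$$
By Lemma A.1(b), $\tilde g_k(0)$ is proportional to $(1+a_k)/(\lambda_k+a_k)$. This ratio is at least one, with equality when $\lambda_k=1$.

Suppose $\lambda_i=\lambda_j=1$ and $a_i<a_j$. Lemma A.2, applied to $\tilde a$ with $k$ the index of its largest entry, forces $a_j=\max_l a_l$. This proves the first assertion. If some $\lambda_k<1$, then Lemma A.1(a) gives $a_k=a_j$. So $g_k=g_j$, whence $w_k=w_j$ and $\lambda_k=\lambda_j$, a contradiction. $\square$

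### *Proof of Theorem 3.1*

**Part a:** Let $G\ne I_q$ be a solution. By Lemmas A.1 and A.3, it has an eigenvalue $b_1>1$ of some multiplicity $k$ and an eigenvalue $b_2<1$ of multiplicity $q-k$. Put $\theta=k/q$, let $U_\theta\sim\mathrm{Beta}(q\theta/2,q(1-\theta)/2)$, and let $y$ be the $\alpha$-quantile of $U_\theta$. The constraint reads $b_1y+b_2(1-y)\le1$.

If $y\ge\theta$, then $\mathrm{tr}\,G\le q$ and so $\det G<1$, which is not optimal. Hence $y<\theta$. By concavity of the logarithm,
$$\log\det G\le qD(\theta,y),\qquad D(\theta,y)=\theta\log\frac\theta y+(1-\theta)\log\frac{1-\theta}{1-y}.$$
Equality holds exactly at $b_1=\theta/y$, $b_2=(1-\theta)/(1-y)$, which is feasible.

Let $r_\theta$ be the $\alpha$-quantile of $R_\theta=\mathrm{sign}(U_\theta-\theta)D(\theta,U_\theta)^{1/2}$. We have shown that multiplicity $k$ can occur only if $r_{k/q}<0$, and that its best value of $\log\det G$ is then $qr_{k/q}^2$.

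**Part b:** We show that $r_\theta$ is strictly increasing on $0<\theta<1$. Comparisons of signed root likelihoods of this type are made for other families in [13].

Let $y=y(r,\theta)$ now denote the value of $U_\theta$ at which $R_\theta=r$. The density of $U_\theta$ is proportional to $e^{-qD/2}/\{y(1-y)\}$, and $\partial D/\partial y=(y-\theta)/\{y(1-y)\}$. So the density of $R_\theta$ is proportional to $e^{-qr^2/2}\,r/(y-\theta)$.

Up to a term free of $r$, its logarithmic derivative in $\theta$ is $-M$, where $M=(\partial y/\partial\theta-1)/(y-\theta)$. Implicit differentiation gives
$$\frac{\partial y}{\partial\theta}=\frac{y(1-y)}{y-\theta}\int_\theta^y\frac{ds}{s(1-s)} .$$
Therefore, substituting $s=\theta+t(y-\theta)$,
$$M=\frac1{(y-\theta)^2}\int_\theta^y\frac{(y-s)(1-y-s)}{s(1-s)}\,ds=\int_0^1(1-t)\Big\{\frac{1-y}{s}-\frac{y}{1-s}\Big\}\,dt .$$
This is strictly decreasing in $y$, and so in $r$. The family $R_\theta$ thus has a strictly increasing likelihood ratio, and its quantiles strictly increase with $\theta$.

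**Part c:** The sign of $r_{1/q}$ is that of $\phi-1$. If $\phi\ge1$, no multiplicity can occur and $G=I_q$. If $\phi<1$, then $k=1$ is strictly best and beats $I_q$. Its shape has eigenvalue ratio $b_2/b_1=(q-1)y/(1-y)=\phi$, with $y$ as in Part a.

Finally, $R_{1/2}$ is symmetric about zero. Taking $\alpha=1/2$ in Part b shows that $\mu_k-1$ has the sign of $k-q/2$. $\square$

### *Proof of Theorem 3.2*

**Part a:** Let $y$ be the median of the squared length of the first $k$ coordinates of $S(x)$, so that $y/(1-y)=\lambda\mu_kk/(q-k)$. Medians commute with monotone maps, so the criterion at $\Sigma(\ell)$ equals
$$q\log(y/\ell+1-y)+k\log\ell .$$
This is strictly convex in $\log\ell$ and stationary at $\ell=\lambda\mu_k$, which proves (i).

By Lemmas A.1 and A.3, a member of $\mathcal R(\Sigma_o)$ either equals $\Sigma(\lambda\mu_k)$ or has unequal eigenvalues on the last $q-k$ coordinates. This settles $k=q-1$, so assume from now on that $k\le q-2$. Let $\mathcal L$ be the set of $\lambda>1$ for which $\Sigma(\lambda\mu_k)\in\mathcal R(\Sigma(\lambda))$.

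A band whose axis is the last coordinate has probability under $P_{\Sigma_o}$ at least as large as under the uniform distribution. So a spheroid from Theorem 3.1 is feasible, and $G=I_q$ is never a solution.

**Part b:** We show that $\mathcal L$ contains all large $\lambda$. Let $y_0$ be the median of $z_1^2/\|z\|^2$. The constraint is $\Pr(\sum w_jz_j^2\le\sum\lambda_jz_j^2)\ge1/2$. It forces $w_j\le\lambda/y_0$, and it holds when all $w_j=\lambda y_0$. So for solutions, $w/\lambda$ stays in a compact subset of $(0,\infty)^q$.

As $\lambda\to\infty$, any limit point of $a/\lambda$ has its last $q-k$ entries positive. Its first $k$ entries are equal, and they are negative because $p\ge1/2$. The limit is therefore regular. The ratio $g_{ij}'(0)/g_{ij}(0)$, for $i,j>k$, is continuous near the limit and homogeneous of degree $-1$ in $a$. Hence it is $O(1/\lambda)$.

On the other hand, Lemma A.1(b) and (4) give
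$$0=(1+a_i)g_i(0)-(1+a_j)g_j(0)=(a_i-a_j)\{g_{ij}(0)-2g_{ij}'(0)\}.$$
So $a_i=a_j$ for all $i,j>k$ once $\lambda$ is large, and then $\lambda\in\mathcal L$.

**Part c:** Let $\lambda\in\mathcal L$, and let $w^*,a^*$ correspond to $\Sigma(\lambda\mu_k)$. By Lemma A.1, $a^*$ is negative on the first block and positive on the second. As $t$ increases from one, the eigenvalue vectors $w^*-ta^*$ run through all ratios $\lambda'>\lambda$ before losing positivity.

For such a $t$, the vector $w^*$ is still feasible since $p(ta^*)=p(a^*)$. Suppose some $w\ne w^*$ were feasible and at least as good. Then $w^*+(w-w^*)/t$ would be feasible for the original problem, again by scale invariance of $p$. It would be strictly better than $w^*$ by strict concavity, a contradiction.

So at every $\lambda'>\lambda$ the solution is unique and of the form $\Sigma(\ell)$. This proves (ii), with $\lambda_{k,q}=\inf\mathcal L$.

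**Part d:** The signs of $a^*$ show that $\lambda\mu_k>1$ on $\mathcal L$. Hence $\lambda_{1,q}\ge1/\mu_1>1$.

For $2\le k\le q-2$, let $\lambda\downarrow1$. The volume at $\Sigma(\lambda\mu_k)$ tends to that of an ellipsoid which covers half of the sphere and is not one of the spheroids of Theorem 3.1. So it eventually exceeds the volume of the feasible spheroid from Part a, and $\lambda_{k,q}>1$. $\square$

### *Proof of Theorem 3.3*

**Part a:** Existence and commutation are given by Lemma A.1. The distribution of $S(x)^{\mathrm T}GS(x)$ has connected support. Its median is therefore unique, and continuous in $(G,\Sigma_o)$.

Let $G$ solve (3) for $\alpha=1/2$, and let $G_n$ solve the sample version. For $t<1$, the matrix $tG$ has coverage above $1/2$, so it is eventually feasible for the sample. Thus $\liminf\det G_n\ge\det G$. Also, $G_n$ has coverage at least $1/2-\xi$, and $\xi\to0$ almost surely. So $G_n$ is bounded and all its limit points solve (3).

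**Part b:** For $q=2$ we have $\mu_1=1$, and (i) follows from Theorems 3.1 and 3.2.

Let $q\ge3$ and $\Sigma_o\in\mathcal R(\Sigma_o)$. By Theorem 3.1, $\Sigma_o$ is not spherical. The solution $G\propto\Sigma_o^{-1}$ has all $w_k$ equal, so all $g_k(0)$ are equal. By Lemma A.2, $a$ takes only two values, and hence $\Sigma_o$ has exactly two eigenvalues. Theorem 3.2(i) then requires $\mu_k=1$, that is, $k=q/2$.

For this $k$, we have $\Sigma_o\in\mathcal R(\Sigma_o)$ exactly when $\lambda\in\mathcal L$. By continuity of the median, $\mathcal L$ is closed in $(1,\infty)$, so it equals $[\lambda_{q/2,q},\infty)$. $\square$

### *Proof of Theorem 4.1*

**Part a:** Let $A_t$ be the linear map that multiplies $x_1$ by $t$ and fixes $x_2,\dots,x_q$. Put $Z_t=X\cup\{A_tx_{q+1},\dots,A_tx_n\}$. The samples $Z_t$ and $A_tZ_{1/t}$ define the same lines, so
$$T(Z_t)\propto A_tT(Z_{1/t})A_t^{\mathrm T}.$$
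The condition number of $A_t$ is unbounded as $t\to\infty$, so $T(Z_t)$ and $T(Z_{1/t})$ cannot both stay bounded. Thus $T$ breaks down at $m=n-q$.

**Part b:** Let $m\le n-q-1$. Then $m+q\le h\le n-1$. Any $h$ points of $Z$ include $q$ points of $X$. By Remark 2.1, $v(I_q)\ge v_0>0$, where $v_0$ is the least absolute determinant of $q$ signs from $X$.

Also $v(\Sigma)\le\bar v(\Sigma)$, the infimum of the volumes of ellipsoids containing $n-1$ of the standardized signs of $X$. We claim that $\bar v(\Sigma_t)\to0$ whenever $B(\Sigma_t,I_q)\to\infty$.

Pass to a subsequence along which these signs converge and $\Sigma_t^{-1/2}/\|\Sigma_t^{-1/2}\|\to A$. The kernel of $A$ has dimension $k$ with $1\le k<q$, and so contains at most $k$ points of $X$. The signs of all other points converge into the range of $A$, which has dimension $q-k$. Delete one point of $X$, taking it from the kernel if possible. The remaining limits span at most $(q-k)+(k-1)=q-1$ dimensions. So $n-1$ signs lie within $o(1)$ of a hyperplane, and hence in an ellipsoid of volume $o(1)$. This proves the claim.

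It follows that $v$ attains its maximum. The set $\mathcal C$ of Section 5 is compact and lies in $\{\bar v\ge v_0/4\}$, a bounded set depending only on $X$. Hence $\widehat\Sigma_M$ does not break down. $\square$

### *Proof of Theorem 5.1*

We need dimension-free bounds on the separation of two angular central Gaussian distributions. The normal analogue of part (b) below is given in [8].

**Lemma A.4.** *Let $d=B(\Sigma,\Sigma_o)$, and let $\rho$ be the integral of $(f_\Sigma f_{\Sigma_o})^{1/2}$ under the uniform distribution. Then:*

*a) $\rho\le\{\cosh(d/\sqrt8)\}^{-4/9}$.*

*b) The total variation distance between $P_\Sigma$ and $P_{\Sigma_o}$ is at least $c\min(d,1)$.*

*Proof.* By invariance, take $\Sigma_o=I_q$ and $\Sigma^{-1}=\mathrm{diag}(e^{2y_k})$, with $\sum y_k=0$ and $d=2\|y\|$.

(a) Up to factors depending only on $q$,
$$\rho\propto E(z^{\mathrm T}\Sigma^{-1}z)^{-q/4}\propto\int_0^\infty s^{q/4-1}\prod_k(1+se^{2y_k})^{-1/2}ds\propto\int_{-\infty}^{\infty}\prod_k\cosh(t+y_k)^{-1/2}dt .$$
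Put $\delta_{jk}=(y_j-y_k)/2$. Then
$$\cosh(t+y_j)\cosh(t+y_k)=\sinh^2\{t+(y_j+y_k)/2\}+\cosh^2\delta_{jk}.$$
Hölder's inequality over the $\binom q2$ pairs, with $\rho=1$ at $y=0$, gives
$$\rho^{\binom q2}\le\prod_{j<k}J(\delta_{jk}),\qquad J(\delta)=\frac{\int(\sinh^2t+\cosh^2\delta)^{-q/4}dt}{\int(\cosh t)^{-q/2}dt}.$$

The substitutions $\sinh t=\cosh\delta\,\sinh s$ and $U=1/\cosh^2s$ yield
$$J(\delta)=(\cosh\delta)^{-q/2}E(1-U\tanh^2\delta)^{-1/2},\qquad U\sim\mathrm{Beta}(q/4,1/2).$$
With $a=q/4$ and $b=1/2$, the expectation is the hypergeometric series
$$\sum_{l\ge0}\frac{(a)_l(b)_l}{(a+b)_l\,l!}\tanh^{2l}\delta .$$
Since $(a+l)(b+l)/(a+b+l)\le l+ab/(a+b)$, this is at most $(1-\tanh^2\delta)^{-ab/(a+b)}=(\cosh\delta)^{q/(q+2)}$. Hence $J(\delta)\le(\cosh\delta)^{-q^2/\{2(q+2)\}}$.

Now $\sum_{j<k}\delta_{jk}^2=qd^2/16$ and $\delta_{jk}^2\le d^2/8$. Since $x^{-2}\log\cosh x$ decreases for $x>0$, we get $\sum_{j<k}\log\cosh\delta_{jk}\ge(q/2)\log\cosh(d/\sqrt8)$. Therefore
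$$-\log\rho\ge\frac{q^2}{2(q-1)(q+2)}\log\cosh(d/\sqrt8).$$
The coefficient is at least $4/9$ because $(q-4)^2\ge0$.

(b) Let $u=S(z)$ and $\zeta=f_\Sigma(u)^{1/2}-1$. Twice the total variation distance is $E|f_\Sigma(u)-1|\ge\max(E|\zeta|,E\zeta^2)$. By (a), $E\zeta^2=2(1-\rho)\ge c\min(d^2,1)$. So it is enough to treat $d$ below a small absolute constant.

Write $\Sigma^{-1}\propto I_q+H$, with $\mathrm{tr}\,H=0$ and $\|H\|_F\le2d\le1/2$. Then $|\log f_\Sigma(u)|\le q|u^{\mathrm T}Hu|+\|H\|_F^2$. Since $qu^{\mathrm T}Hu=E(z^{\mathrm T}Hz\mid u)$, Jensen's inequality and the chi-square moment generating function give
$$E\exp\frac{q|u^{\mathrm T}Hu|}{4\|H\|_F}\le E\exp\frac{|z^{\mathrm T}Hz|}{4\|H\|_F}\le2e^{1/8}.$$
Hence $E\zeta^4\le Cd^4$ for small $d$. By Hölder's inequality, $E|\zeta|\ge(E\zeta^2)^{3/2}(E\zeta^4)^{-1/2}\ge cd$. $\square$

**Part a:** Almost surely $X$ is in general position, and $\omega<1/2$ implies $m<n-q$. So $\widehat\Sigma_M$ exists. Put $\alpha=1/2-\omega$. Since $N/2\le h\le(N+q)/2$, counting the points of $X$ shows that for any cone $K$,
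$$P_{\Sigma_o}(K)\ge\alpha\ \text{ if $K$ contains at least $h$ points of }Z,\qquad P_{\Sigma_o}(K)\le1-\alpha\ \text{ otherwise.} \tag{5}$$

The set $\{f_{\Sigma_o}\le tf_\Gamma\}$ is a cone of $P_{\Sigma_o}$-probability at most $t$. By (1) and (5), $v(\Sigma_o)\ge\alpha$.

Suppose $v(\Sigma)\ge\tau\max v$ with $0<\tau\le1$. For $t<\tau\alpha$, the cone $\{f_\Sigma\le tf_{\Sigma_o}\}$ contains fewer than $h$ points. Its complement has probability at least $\alpha$, so $\rho\ge\alpha\sqrt t$. Letting $t\uparrow\tau\alpha$ and using Lemma A.4(a), $\cosh x\ge e^x/2$ and $\alpha\le1/2$, we obtain
$$B(\Sigma,\Sigma_o)\le\sqrt8\Big\{\frac{27}8\log\frac1\alpha+\frac98\log\frac1\tau+\log2\Big\}\le13\log\frac1\alpha+4\log\frac1\tau . \tag{6}$$
With $\tau=1$ this bounds every maximizer of $v$, and hence their circumcenter.

**Part b:** Let $\omega\le1/4$, and take $\Sigma_o=I_q$ by equivariance. For $\alpha<1/2$, Theorem 3.1(ii) applies, and its proof shows that the minimal volume $V(\alpha)$ is strictly increasing in $\alpha$. By (5), every maximizer $\Sigma$ has $v(\Sigma)\ge v(I_q)\ge V(\alpha)$.

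For $\alpha'<\alpha$, an optimal spheroid of coverage $\alpha'$ therefore contains fewer than $h$ of the signs $S(\Sigma^{-1/2}z_i)$. Put its axis along an eigenvector for the smallest eigenvalue of $\Sigma^{-1}$, apply (5), and let $\alpha'\uparrow\alpha$. If $\kappa$ is the condition number of $\Sigma$, this gives, for standard normal $z_1,\dots,z_q$,
$$\Psi(\kappa,\alpha):=\Pr\{z_q^2\le t_\alpha(\kappa z_1^2+z_2^2+\dots+z_{q-1}^2)\}\le\alpha+2\omega,$$
where $t_\alpha$ is defined by $\Psi(1,\alpha)=\alpha$.

The derivative $\partial\Psi/\partial\kappa$ is continuous and positive. Here $\alpha\in[1/4,1/2]$, and $\kappa$ is bounded by (6). Hence $\kappa-1$ is at most $\omega$ times a constant depending only on $q$. The result follows from $B(\Sigma,I_q)\le\sqrt q\log\kappa$. $\square$

### *Proof of Theorem 5.2*

The function $\Delta$ is continuous, so $\mathcal C'$ is nonempty whenever $\mathcal C$ is nonempty and compact. Statement (i) then follows from the proof of Theorem 4.1, which bounds all of $\mathcal C$.

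For (ii) it is enough to bound $B(\Sigma,\Sigma_o)$ over $\Sigma\in\mathcal C'$. If $\omega\ge1/4$, this is (6) with $\tau=1/4$.

If $\omega<1/4$, then $v(\Sigma_o)>1/4$, so $\Sigma_o\in\mathcal C$. Also $\Delta(\Sigma_o)\le\xi+m/N\le2\omega$. The total variation distance between $P_\Sigma$ and $P_{\Sigma_o}$ is attained on the cone $\{f_\Sigma\le f_{\Sigma_o}\}$. It is therefore at most
$$\Delta(\Sigma)+\Delta(\Sigma_o)\le4\omega+\sqrt{(\log n)/n}.$$
By (6), $B(\Sigma,\Sigma_o)$ is bounded by an absolute constant. Lemma A.4(b) now gives (ii).

For (iii), recall that $\widehat\Sigma_T$ is $\sqrt n$-consistent [21]. So $\Delta(\widehat\Sigma_T)=O_p(n^{-1/2})$, and by (2), $v(\widehat\Sigma_T)\ge1/2-o_p(1)$. Hence $\widehat\Sigma_T\in\mathcal C'$ with probability tending to one. $\square$
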